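# How Accurate Must a Recovered Propensity Score Be? The Minimax Exponent for the Class Prior Under Local Certainty With a Hölder Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

In biased Positive-Unlabeled (*PU*) learning, labeled examples are reweighted by an estimated propensity score. The error of that estimate passes linearly into estimates of the class prior and of classification risk. We determine how far this can be improved in the Local Certainty scenario of Gerych et al. (2022), when the features are uniform on $[0,1]^d$, $d\ge2$, and the classes are separated by the graph of a $\gamma$-Hölder function, $0<\gamma\le1$. The propensity score is bounded away from 0 and 1, is known up to relative error $n^{-\zeta}$ with $0<\zeta\le1$, and is otherwise arbitrary. With $a=\gamma/(\gamma+d-1)$, we prove that the minimax error for the class prior is $n^{-a-\sigma(\zeta)+o(1)}$, where

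$$\sigma(\zeta)=\min_{J=0,1,2,\dots}\frac{a(1-a)+\zeta J(J+1)/2}{J+2a}.$$

The exponent has infinitely many phase transitions, and $\sigma$ grows like $\sqrt\zeta$ near zero. A crude propensity estimate is thus worth polynomially more than the usual product of errors suggests. The lower bound comes from a multiscale construction in which labeling bias imitates movements of the class boundary.

## Introduction

A PU dataset contains some labeled positives and many unlabeled instances. When the annotator is biased, a positive instance $x$ is labeled with a probability $e(x)$ called the *propensity score*. Gerych et al. (2022) showed that an arbitrary $e$ is identifiable under *Local Certainty*, where the class is a deterministic function of the features. One of their reasons for recovering $e$ is to obtain the class prior, for which they note that no method existed in this scenario.

In practice one holds only an estimate $\hat e$, with some relative error $\delta$. The bias formula in their Theorem 3, due to Bekker, Robberechts, and Davis (2019), shows that propensity weighting can then be off by a constant times $\delta$. We ask what the *best* use of $\hat e$ achieves.

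The answer depends on the geometry of the classes, and we use the standard model of a Hölder boundary. In this model the positive region can be learned with error of order $n^{-a}$. If propensity weighting is applied only to the part that the learned classifier misses, the remaining bias is the product $n^{-a}\delta$. Such products are optimal in several related problems, so this is a natural guess for the answer.

The guess is wrong. The key idea is that an error in $\hat e$ has no effect on negative instances, because they are never labeled. A product of propensity-weighted residuals therefore equals exactly 1 in the negative region, while in the positive region each factor shrinks its mean by $\delta$. Each factor also adds variance. Balancing these effects gives one regime for every possible number of factors. Our lower bound shows that all of these regimes belong to the problem itself.

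For uniform features and a $\gamma$-Hölder boundary with $\gamma\le1$, our contributions are:

- We give an estimator of the class prior, and of the risk of any fixed classifier, built from products of residuals at many scales.
- We prove a lower bound for all class prior estimators. It matches the upper bound to within a factor $\exp(O(\sqrt{\log n}))$, uniformly in $\delta\ge1/n$.
- We deduce the exact exponent when $\delta=n^{-\zeta}$. For a Lipschitz boundary in three dimensions, error $n^{-1/2+o(1)}$ is attainable exactly when $\zeta\ge2/27$. Propensity weighting needs $\zeta\ge1/2$, and the product bound needs $\zeta\ge1/6$.

## Related Work

Bekker, Robberechts, and Davis (2019) introduced propensity weighting for PU data. Coudray et al. (2022) give risk bounds for classification with a known propensity score. Jain et al. (2020) estimate the class prior when the labeling probability is constant on clusters. These works do not give the optimal dependence on the error of an estimated score.

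Under Local Certainty with uniform features, the class prior is the volume of the support of the labeled sample. For uniform samples, Korostelev and Tsybakov (1993) obtained the rate $n^{-a}$ for the support itself. The faster rate $n^{-(1+a)/2}$ for its volume goes back to them, up to logarithms, and to Gayraud (1997), who also handles an unknown density through a kernel estimate. Reiß and Selk (2017) and Baldin and Reiß (2016) construct unbiased estimators for constant intensities. Arias-Castro, Pateiro-López, and Rodríguez-Casal (2016) observe that non-uniform sampling defeats their bias correction. The exponent $(1+a)/2$ is our regime $J=0$. To our knowledge, all the regimes $J\ge1$ are new.

Balakrishnan, Kennedy, and Wasserman (2023) proposed judging estimators over all nuisance functions close to a given black-box estimate, and showed that first-order corrections are then optimal for several functionals. Bonvini et al. (2024) combine this viewpoint with smoothness. We adopt it for the propensity score. Reducing bias with products of residuals is the idea behind the higher-order estimators of Robins et al. (2008).

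Our lower bound uses moment matching, following Lepski, Nemirovski, and Spokoiny (1999) and, for discrete support size, Wu and Yang (2019). A rough nuisance function also leads to bounds with stretched-exponential slack in the work of Aronow and Lopatto (2026) on variance estimation. The random phases in Lemma 2 are a form of the classical polarization identity. What we add is a way to cancel moments across a whole hierarchy of scales.

## Preliminaries

Let $d\ge2$ and $m=d-1$. We write points of $\mathcal X=[0,1]^d$ as $x=(u,t)$ with $u\in[0,1]^m$. Fix $0<\gamma\le1$, $L>0$ and $0<c_0<1/2$. The class of $x$ is $y(x)=\mathbf 1\{t\le g(u)\}$, where the unknown boundary satisfies

$$g:[0,1]^m\to[1/4,3/4],\qquad |g(u)-g(u')|\le L\|u-u'\|_\infty^\gamma. \tag{1}$$

We observe $n$ independent pairs $(X_i,\ell_i)$. Here $X_i$ is uniform on $\mathcal X$, and the label indicator satisfies $\Pr(\ell_i=1\mid X_i=x)=e(x)y(x)$. The class prior is $\pi=\int y$.

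The learner knows $\gamma$ and $L$, and is given a measurable function $\hat e$ and a number $\delta\in[1/n,1)$ with

$$c_0\le(1-\delta)\hat e,\qquad(1+\delta)\hat e\le1-c_0. \tag{2}$$

The true propensity score is any measurable function such that

$$|e(x)/\hat e(x)-1|\le\delta\quad\text{whenever }y(x)=1. \tag{3}$$

We treat $\hat e$ as fixed. It could, for instance, have been fitted on separate data. The minimax risk is

$$\mathcal R_n=\inf_{\hat\pi}\ \sup_{g,e}\ \mathbb E|\hat\pi-\pi|,$$

where the supremum is over all $g$ and $e$ satisfying (1) and (3).

Put $a=\gamma/(\gamma+m)$ and $\lambda=\log(1/\delta)$. Let $S>0$ be the unique solution of

$$2S+\frac1a\sum_{i\ge1}(S-i\lambda)_+=(1-a)\log n. \tag{4}$$

The sum equals $\max_{J\ge0}\{JS-\lambda J(J+1)/2\}$, with $J$ ranging over integers. Hence

$$S=\min_{J\ge0}\frac{a(1-a)\log n+\lambda J(J+1)/2}{J+2a}. \tag{5}$$

Our rate is $r_n=n^{-a}\exp(-S)$.

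**Theorem 1.** *There are $C$ and $n_0$, depending only on $d,\gamma,L,c_0$, with the following property. For all $n\ge n_0$, all $\delta\in[1/n,1)$ and all $\hat e$ satisfying (2),*

$$r_n\exp(-C\sqrt{\log n})\le\mathcal R_n\le r_n\exp(C\sqrt{\log n}).$$

**Corollary 1.** *In the setting of Theorem 1, let $\delta=n^{-\zeta}$ for a fixed $\zeta\in(0,1]$. Then $\mathcal R_n=n^{-a-\sigma(\zeta)+o(1)}$, where*

$$\sigma(\zeta)=\min_{J\ge0}\frac{a(1-a)+\zeta J(J+1)/2}{J+2a}.$$

1. *The function $\sigma$ is piecewise linear. Its slope changes at $\zeta_J=\frac{2a(1-a)}{J(J-1+4a)}$ for every integer $J\ge1$.*
2. *If $\zeta\ge(1-a)/2$, then $\sigma(\zeta)=(1-a)/2$. Otherwise $\zeta<\sigma(\zeta)<(1-a)/2$.*
3. *As $\zeta\to0$, $\sigma(\zeta)\sim\sqrt{2a(1-a)\zeta}$.*

*If instead $\delta>0$ is fixed, then $\mathcal R_n=n^{-a+o(1)}$.*

The next two sections prove the two halves of Theorem 1. The Appendix proves Corollary 1 and two lemmas.

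Throughout, $c$ and $C$ denote positive constants depending only on $d,\gamma,L,c_0$, and $n$ exceeds such a constant. We write $\alpha\preceq\beta$ for $\alpha\le\beta\exp(C\sqrt{\log n})$. Condition (2) gives $\delta\le1-c_0$. Also, $S^2/(2\lambda)\le\sum_{i\ge0}(S-i\lambda)_+\le\log n$ by (4). Therefore

$$c_0\le\lambda\le\log n,\qquad S\le\sqrt{2\lambda\log n},\qquad r_n\ge1/n. \tag{6}$$

Both proofs use the *residual* $v=1-ey/\hat e$. It equals 1 at negative instances and lies in $[-\delta,\delta]$ at positive ones.

## Local Certainty Class Prior Estimation

We estimate $I_w=\int_{\mathcal X}w(1-y)$ for any given measurable $w:\mathcal X\to[-1,1]$. This covers the class prior, since $\pi=1-I_1$. It also covers the risk of a fixed classifier $f:\mathcal X\to\{0,1\}$, since $\Pr(f(X)\ne y(X))=\int(1-f)+I_{2f-1}$.

Let $\nu=n/4$, and draw independent Poisson variables $n_1,n_2$ with mean $\nu$. Let $\Xi$ be the counting measure of the labeled points among the first $n_1$ observations. Let $\Xi'$ be the same for the next $n_2$ observations. We return 0 if $n_1+n_2>n$, and we clip the final estimate to $[-1,1]$.

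The event $n_1+n_2>n$ has probability at most $\exp(-cn)$. We may therefore analyze $\Xi$ and $\Xi'$ as independent Poisson processes with intensity $\nu ey$. Define

$$\rho(dx)=dx-\frac{\Xi(dx)}{\nu\hat e(x)},\qquad\rho'(dx)=dx-\frac{\Xi'(dx)}{\nu\hat e(x)}.$$

Both have mean $v(x)\,dx$. We regard points with $t>1$ as negative.

For $0<h\le1$, consider the following box above $x=(u,t)$:

$$U(x,h)=\{(u',t'):u'\in[0,1]^m,\ L\|u'-u\|_\infty^\gamma\le h,\ t+h<t'\le t+2h\}.$$

Its volume is at least $ch^{1/a}$. By (1), the box is entirely negative if $x$ is negative. It is entirely positive if the *depth* $g(u)-t$ is at least $3h$.

Let $J=\lfloor S/\lambda\rfloor$, so that $J\le C\sqrt{\log n}$ by (6). Set

$$h_i=(2/\delta)^ir_n\quad(1\le i\le J),\qquad h_{J+1}=2^{J+1}n^{-a}\log^2n,$$

and write $U_i(x)=U(x,h_i)$. For each $x$ these boxes are disjoint, because $h_{i+1}\ge2h_i$. Our estimator is

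$$\hat I_w=\int_{\mathcal X}w(x)Z(x)\,\rho'(dx),\qquad Z(x)=\mathbf 1\{\Xi(U_{J+1}(x))=0\}\prod_{i=1}^J\frac{\rho(U_i(x))}{|U_i(x)|}.$$

**Proposition 1.** *Under (1)–(3), $\mathbb E|\hat I_w-I_w|\preceq r_n$.*

*Proof.* Let $G$ be the positive region. Off $G$ we have $v=Z=1$. By the mean and variance formulas for Poisson integrals,

$$\mathbb E[\hat I_w\mid\Xi]=I_w+\int_GwvZ,\qquad\operatorname{Var}(\hat I_w\mid\Xi)\le\frac Cn\int_GZ^2. \tag{7}$$

*Bias.* The factors of $Z(x)$ are independent. The $i$th factor of the product has mean equal to the average of $v$ over $U_i(x)$. This is at most 1 in absolute value, and at most $\delta$ if $x$ has depth at least $3h_i$. At depth greater than $3h_{J+1}$, the indicator has mean at most $\exp(-c_0\nu|U_{J+1}(x)|)\le n^{-2}$.

Put $h_0=0$. For $1\le i\le J+1$, a point with depth in $(3h_{i-1},3h_i]$ thus satisfies $|v\,\mathbb EZ|\le\delta^i$. Since $\delta^{J+1}\le\exp(-S)$,

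$$|\mathbb E\hat I_w-I_w|\le3\sum_{i=1}^{J+1}h_i\delta^i+n^{-2}\le C2^Jr_n\log^2n\preceq r_n.$$

*Variance.* For $i\le J$ we have $h_i\ge n^{-a}\exp(-(S-i\lambda))$. The second moment of the $i$th factor is therefore at most

$$1+\frac{C}{n|U_i(x)|}\le C\exp\Big(\frac{S-i\lambda}{a}\Big).$$

Multiplying these bounds and using (4) gives

$$\int_G\mathbb EZ^2\le C^Jn^{1-a}\exp(-2S)\,(3h_{J+1}+n^{-2})\preceq nr_n^2.$$

The variables $Z(x)$ and $Z(x')$ are independent unless $x'$ lies in a box of volume $Ch_{J+1}^{1/a}\preceq1/n$ centered at $x$. Hence

$$\operatorname{Var}\Big(\int_GwvZ\Big)\le Ch_{J+1}^{1/a}\int_G\mathbb EZ^2\preceq r_n^2.$$

Together with (7), this gives $\operatorname{Var}\hat I_w\preceq r_n^2$. □

## Local Certainty Lower Bound

We now show that no estimator is substantially better.

**Proposition 2.** *For every $\delta\in[1/n,1)$ and $\hat e$ satisfying (2), $r_n\preceq\mathcal R_n$.*

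The plan is to draw a random boundary and raise it slightly. This changes the joint law of the labels at nearby points. We undo almost all of the change by perturbing the propensity score at many scales. What remains is visible only on rare, tightly nested clusters of sample points.

### Nested Cells

Let $H$ be the smallest positive even integer with $H^\gamma\ge2\exp\sqrt\lambda$. Define

$$T=\lfloor H^\gamma\rfloor,\quad K=\Big\lceil\frac S{\log T}\Big\rceil,\quad M=\lceil\sqrt{\log n}\rceil,\quad D=T(H/2)^m,\quad\Theta=TH^m,$$

$$J_k=\lfloor(K-k)\log T/\lambda\rfloor\qquad(0\le k\le K).$$

Then $\sqrt\lambda\le\log T\le\log(2D)\le C\sqrt\lambda$. By (6), $K\le C\sqrt{\log n}$ and $J_0\log(2D)\le CK$. Consequently,

$$2^K,\ 2^M,\ T,\ (2D)^{J_0}\preceq1,\qquad\exp(S)\le T^K\preceq\exp(S),\qquad\Theta\ge T^{1/a}. \tag{8}$$

Define $b$ and $h$ by

$$b^{-1}=\Big\lceil\big(n\exp(2\sqrt{\log n})\big)^{1/(\gamma+m)}\Big\rceil,\qquad h=\frac{\min(1,L)\,b^\gamma}{8T\,2^K}.$$

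**Columns.** Divide $[0,1]^m$ into $N=b^{-m}$ cubes of side $b$. These are the *columns* of level 0. A column of level $k<K$ has side $bH^{-k}$. Its children are the $(H/2)^m$ cubes of side $bH^{-k-1}$ that tile the concentric cube of half its side.

For a column $Q$ of side $s$, let $\phi_Q(u)=\min\{1,4\operatorname{dist}_\infty(u,\mathbb R^m\setminus Q)/s\}$. This function vanishes off $Q$ and equals 1 on the children of $Q$. Given *digits* $\tau_Q\in\{0,\dots,T\}$, put

$$g_\tau=\frac12+\sum_{k=0}^K\ \sum_{Q\text{ of level }k}\tau_Q\,hT^{-k}\phi_Q.$$

Level $k$ contributes at most $4T\,hT^{-k}(bH^{-k})^{-\gamma}\le4Thb^{-\gamma}2^k$ to the Hölder constant, and these bounds sum to at most $L$. Also $0\le g_\tau-1/2\le2Th\le1/4$. So every $g_\tau$ satisfies (1).

**Cells.** We now work over one column $Q_0$ of level 0. Take a chain of columns $Q_0\supset\dots\supset Q_k$ and digits $\tau_1,\dots,\tau_k\in\{0,\dots,T-1\}$. They define the level-$k$ *cell*

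$$\Big\{(u,t):u\in Q_k,\quad0<t-\frac12-\sum_{i=1}^k\tau_ihT^{-i}\phi_{Q_i}(u)\le hT^{-k}\phi_{Q_k}(u)\Big\}.$$

The cells form a tree whose root is the level-0 cell $B_0$. Each cell of level below $K$ contains $D$ disjoint children, which we number $1,\dots,D$. Cells of level $K$ are *leaves*. A level-$k$ cell has volume $|B_0|\Theta^{-k}$. Since $2^{-m}hb^m\le|B_0|\le hb^m$,

$$n|B_0|\le\exp(-2\sqrt{\log n}),\qquad N\preceq n^{1-a},\qquad n^{-a}\preceq N|B_0|. \tag{9}$$

**A random boundary.** Set $\tau_{Q_0}=0$, and draw all other digits independently and uniformly from $\{0,\dots,T-1\}$. Take $e=\hat e$, and let $v_\tau:B_0\to\{0,1\}$ be the resulting residual.

A cell $B$ is *active* if its defining digits agree with $\tau$. We write $\mathbf 1_B$ for the indicator of this event. Exactly one cell over each column is active, and over that column the boundary runs between the floor and the ceiling of this cell. Active leaves are entirely negative. The construction also has the following property.

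> **(Locality)** Given that $B$ is active, $v_\tau$ on $B$ depends only on the digits of the proper descendants of the column of $B$. Off $B$, it does not depend on these digits.

**Fillings.** A *filling* of $B$ is a function $\theta:B\to[-\delta,\delta]$ that is constant on each atom of the finite partition generated by the cells. To fill an active cell with $\theta$, we do three things:

- raise the digit of its column by one;
- set the digits of all proper descendants of that column to zero;
- put $e=\hat e(1-\theta)$ on $B$.

Conditions (1) and (3) still hold. The new residual $v_{\tau,B,\theta}$ equals $\theta$ on $B$ and $v_\tau$ elsewhere.

A *local model* is a residual $v$ on $B_0$ obtained from some $v_\tau$ by filling any number of active cells of one level. Let $V(v)$ be the volume of the positive part of $B_0$ in this model. For finite $A\subset B_0$, write $v^A=\prod_{x\in A}v(x)$. The norm of a signed measure is its total variation norm.

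The first lemma perturbs all cells of a level at once, at a cost that does not depend on how many there are.

**Lemma 1.** *For each cell $B$ of level $k$, let $\psi_B$ be a signed measure on its fillings with norm at most $\Psi$. There is a signed measure $\mu$ on local models, with norm at most $4M^2\Psi$, such that*

$$\int f\,d\mu=\sum_B\mathbb E\Big[\mathbf 1_B\int\big(f(v_{\tau,B,\theta})-f(v_\tau)\big)\,\psi_B(d\theta)\Big]$$

*for $f=V$, and for $f(v)=v^A$ whenever $|A|\le M$.*

### Imitating the Boundary With Labeling Bias

Let $F$ be a leaf, with ancestors $B_0=F_0\supset\dots\supset F_K=F$. A finite set $A\subset B_0$ is *crowded at $F$* if $|A\cap F_k|>J_k$ for every $k$. It is *crowded* if this holds at some leaf.

Suppose $A$ meets $F$ but is not crowded there. Let $k$ be the largest index with $|A\cap F_k|\le J_k$. Then $k<K$, because $J_K=0$. The *pattern* of $(A,F)$ records:

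- the level $k$;
- the counts $q_i=|A\cap(F_i\setminus F_{i+1})|$ for $k\le i<K$, and $q_K=|A\cap F|\ge1$;
- for each $k\le i<K$ with $q_i>0$, the number of $F_{i+1}$ among the children of $F_i$.

Let $\mathcal P$ be the set of patterns that arise. A pair $(A,F)$ has a given pattern $P\in\mathcal P$ of level $k$ exactly when it has the counts and child numbers listed in $P$. This condition involves $A$ only through $A\cap F_k$. The counts sum to at most $J_k$, so

$$|\mathcal P|\le K\,2^{K+J_0+1}D^{J_0}\preceq1.$$

The second lemma says that fillings can reproduce the effect of the boundary on any one pattern.

**Lemma 2.** *Let $P\in\mathcal P$ and the cell $B$ both have level $k$. There is a signed measure $\psi_{B,P}$ on fillings of $B$, with total mass zero and norm at most $3^M(2/\delta)^{J_k}$, such that*

$$\int\theta^A\,\psi_{B,P}(d\theta)=\sum_{\substack{\text{leaves }F\subset B:\\(A,F)\text{ has pattern }P}}\mathbb E[v_\tau^A\mid F\text{ active}]$$

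*for every $A\subset B$ with $|A|\le M$.*

Combining the two lemmas gives the perturbation we need.

**Lemma 3.** *There is a signed measure $\mu$ on local models, with total mass zero and $\|\mu\|\preceq1$, such that*

$$\int V\,d\mu=2^{-mK}T^{-K}|B_0|$$

*and, for all $A\subset B_0$ with $|A|\le M$,*

$$\Big|\int v^A\,d\mu\Big|\le MT^{-K}\,\mathbf 1\{A\text{ is crowded}\}.$$

*Proof.* Apply Lemma 1 at level $K$, with each $\psi_F$ the point mass at $\theta=0$. Call the result $\mu_*$. There are $(H/2)^{mK}$ active leaves, so

$$\int V\,d\mu_*=2^{-mK}T^{-K}|B_0|,\qquad\int v^A\,d\mu_*=-\sum_{F:\,A\cap F\ne\emptyset}\mathbb E[\mathbf 1_Fv_\tau^A]. \tag{10}$$

For each $P\in\mathcal P$ of level $k$, apply Lemma 1 to the measures $T^{k-K}\psi_{B,P}$. Call the result $\mu_P$. Since $\delta^{-J_k}\le T^{K-k}$, we have $\|\mu_P\|\le4M^23^M2^{J_0}\preceq1$.

Each $\psi_{B,P}$ has mass zero, and $V(v_{\tau,B,\theta})$ does not depend on $\theta$. Hence $\int V\,d\mu_P=0$, and

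$$\int v^A\,d\mu_P=\sum_B\mathbb E[\mathbf 1_Bv_\tau^{A\setminus B}]\;T^{k-K}\int\theta^{A\cap B}\,\psi_{B,P}(d\theta).$$

By Locality, every leaf $F\subset B$ satisfies

$$\mathbb E[\mathbf 1_Fv_\tau^A]=\mathbb E[\mathbf 1_Bv_\tau^{A\setminus B}]\;T^{k-K}\;\mathbb E[v_\tau^{A\cap B}\mid F\text{ active}].$$

Lemma 2 now shows that $\int v^A\,d\mu_P$ is the sum of $\mathbb E[\mathbf 1_Fv_\tau^A]$ over the leaves $F$ for which $(A,F)$ has pattern $P$.

Put $\mu=\mu_*+\sum_P\mu_P$, so that $\|\mu\|\preceq1$. In the sum in (10), every term cancels except those where $A$ is crowded at $F$. There are at most $M$ such terms, and each lies in $[0,T^{-K}]$. Taking $A=\emptyset$ shows that $\mu$ has mass zero. □

### Proof of Proposition 2

**Two mixtures.** Let $\mu=\mu_+-\mu_-$ be the Jordan decomposition. Let $\eta=\exp(-C_1\sqrt{\log n})$, where $C_1$ is large enough that $\eta\|\mu\|\le1$. Complete each of $\eta\mu_+$ and $\eta\mu_-$ to a probability measure by placing the missing mass on the model in which $B_0$ is filled with $\theta=0$. Call these measures $\Pi_+$ and $\Pi_-$. The added mass is the same for both, and it is at least $1/2$.

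Draw local models from $\Pi_+$ independently over the $N$ columns of level 0, with $e=\hat e$ outside the root cells. Let $\mathbb P_+$ be the resulting law of the data and $\pi_+$ the mean of $\pi$. Define $\mathbb P_-$ and $\pi_-$ in the same way. By (8) and (9), the gap

$$\Delta=\pi_+-\pi_-=\eta\,2^{-mK}T^{-K}N|B_0|$$

satisfies $r_n\preceq\Delta$.

**Crowded sets are rare.** Let $A$ be the set of sample points in one root cell. By (9), $\Pr(|A|>M)\le(n|B_0|)^{M+1}\le n^{-2}$.

If $A$ is crowded at $F$, we can list $J_0+1$ distinct sample points so that, for every $k$, the first $J_k+1$ lie in $F_k$. Since $n|F_k|\le\Theta^{-k}$, the expected number of such lists is at most $\Theta^{-\sum_{k=1}^K(J_k+1)}$. There are $D^K\le\Theta^K$ leaves, so $\Pr(A\text{ is crowded})\le\Theta^{-\sum_{k=1}^KJ_k}$. Moreover,

$$\sum_{k=1}^KJ_k=\sum_{i=1}^{J_0}\Big\lfloor K-\frac{i\lambda}{\log T}\Big\rfloor\ge\frac1{\log T}\sum_{i\ge1}(S-i\lambda)_+-J_0.$$

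Using (8) and then (4), we obtain

$$\Pr(A\text{ is crowded})\preceq\exp\Big(-\frac1a\sum_{i\ge1}(S-i\lambda)_+\Big)=n^{-(1-a)}\exp(2S). \tag{11}$$

**The mixtures are close.** Condition on the features, which have the same law under both mixtures. The label vectors in different root cells are independent. The labels outside the root cells are independent of them and have the same law under $\mathbb P_+$ and $\mathbb P_-$.

Suppose $|A|\le M$. In a given local model, the probability of a label vector on $A$ is

$$\prod_{x\in A\text{ labeled}}\hat e(x)\big(1-v(x)\big)\prod_{x\in A\text{ unlabeled}}\big(1-\hat e(x)+\hat e(x)v(x)\big).$$

This is a linear combination of the $v^{A'}$ with $A'\subset A$, whose coefficients have absolute sum at most $2^M$. Let $p_+$ and $p_-$ be its averages under $\Pi_+$ and $\Pi_-$.

A set with a crowded subset is itself crowded. So Lemma 3 gives $|p_+-p_-|\le\eta2^MMT^{-K}$, with $p_+=p_-$ unless $A$ is crowded. The added mass ensures $p_\pm\ge c_0^M/2$. Summing over the at most $2^M$ label vectors,

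$$\sum(\sqrt{p_+}-\sqrt{p_-})^2\le\sum\frac{(p_+-p_-)^2}{p_+}\le C^M\eta^2\exp(-2S)\,\mathbf 1\{A\text{ is crowded}\}.$$

Squared Hellinger distance is subadditive over independent components and never exceeds 2. Average over the features and apply (9) and (11). The squared Hellinger distance between $\mathbb P_+$ and $\mathbb P_-$ is then at most

$$\eta^2\exp(C\sqrt{\log n})+2Nn^{-2},$$

where $C$ does not depend on $C_1$. For large $C_1$ this is at most $1/4$. The total variation distance is then at most $1/2$.

**The risk.** Under either mixture, $\pi$ has standard deviation at most $s_0=\sqrt N|B_0|$. Every estimator satisfies $\mathbb E_+|\hat\pi-\pi_+|+\mathbb E_-|\hat\pi-\pi_-|\ge\Delta/2$. Hence

$$\mathcal R_n\ge\Delta/4-s_0. \tag{12}$$

To absorb $s_0$, take $e=\hat e$ and let independent fair coins make each root cell entirely positive or entirely negative. By (9) and Markov's inequality, with probability at least $1/2$ there are at least $N/2$ root cells without a sample point. Given the data and the other coins, the coins of these cells remain fair and independent. Symmetry and Khintchine's inequality give $\mathcal R_n\ge cs_0$.

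Combining this with (12) yields $\mathcal R_n\ge c\Delta$. This proves Proposition 2 and completes the proof of Theorem 1. □

## An Example

Take a Lipschitz boundary in three dimensions, so that $a=1/3$. Table 1 lists the first regimes of Corollary 1.

| $J$ | Range of $\zeta$ | Minimax exponent $a+\sigma(\zeta)$ |
|---|---|---|
| 0 | $[1/3,\ 1]$ | $2/3$ |
| 1 | $[2/21,\ 1/3]$ | $7/15+3\zeta/5$ |
| 2 | $[2/45,\ 2/21]$ | $5/12+9\zeta/8$ |
| 3 | $[1/39,\ 2/45]$ | $13/33+18\zeta/11$ |

Table 1: Exponents for $d=3$, $\gamma=1$ and $\delta=n^{-\zeta}$.

The exponent reaches $1/2$ at $\zeta=2/27$. At that accuracy, the propensity-weighted average $\frac1n\sum_i\ell_i/\hat e(X_i)$ has worst-case bias of order $n^{-2/27}$, and the product bound is $n^{-11/27}$.

Now suppose we know only that $0.1\le e\le0.9$, the range used in the Arbitrary Propensity experiments of Gerych et al. (2022). This is the case $\hat e=1/2$ and $\delta=0.8$. The best possible exponent is then $1/3$, half of what a known propensity score allows.

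## Conclusion

Local Certainty makes an arbitrary propensity score identifiable. For uniform features and Hölder boundaries with $\gamma\le1$, we have determined what an approximate score is worth for estimating the class prior, up to a factor $\exp(O(\sqrt{\log n}))$. The linear bias of propensity weighting can be improved beyond the product rate, and the exact limit has infinitely many regimes.

The lower bound also holds for any larger model, such as one with an unknown feature distribution. The upper bound uses the known feature distribution and knowledge of $\gamma$, $L$ and $\delta$. We leave open the exact exponents for $\gamma>1$ and for propensity scores that are themselves smooth.

## Appendix

We use two classical inequalities for a real polynomial $p$ of degree at most $M$ (DeVore and Lorentz 1993, Chapter 4).

- Markov's inequality for polynomials gives $|p'(0)|\le2M^2\max_{[0,1]}|p|$.
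- Bernstein's ellipse bound gives $|p|\le(1+\sqrt2)^M\max_{[-1,1]}|p|$ on the complex unit circle. So every coefficient of $p$ is at most $3^M\max_{[-1,1]}|p|$ in absolute value.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\alpha$ on $[0,1]$, of norm at most $2M^2$, with $\int p\,d\alpha=p'(0)$ for all such $p$. Likewise, for each $j\le M$ there is a signed measure $\alpha_j$ on $[-1,1]$, of norm at most $3^M$, with $\int s^i\,\alpha_j(ds)=\mathbf 1\{i=j\}$ for $0\le i\le M$.

### Proof of Lemma 1

By scaling and Jordan decomposition, it suffices to treat nonnegative $\psi_B$ of mass at most 1 and to obtain norm at most $2M^2$.

For $s\in[0,1]$, define a law $\Lambda_s$ on local models as follows. Draw $\tau$. Then, independently for each active cell $B$ of level $k$, fill $B$ with probability $s\|\psi_B\|$, using a filling drawn from $\psi_B/\|\psi_B\|$.

Given $\tau$, the mean of $v^A$ is a constant times a product of at most $|A|$ affine functions of $s$. The mean of $V$ is affine in $s$. So in both cases $\int f\,d\Lambda_s$ is a polynomial in $s$ of degree at most $M$. Its derivative at zero is the right-hand side in the lemma. Take $\mu=\int\Lambda_s\,\alpha(ds)$. □

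### Proof of Lemma 2

Write $\chi(A)$ for the right-hand side in the lemma. Let $j=\sum_iq_i$ be the total count in $P$, so $1\le j\le J_k$. Then $\chi(A)=0$ unless $|A|=j$. If $j>M$, the zero measure works. Assume $j\le M$.

**Zones.** Let $\mathcal F$ be the set of leaves in $B$ that have the child numbers prescribed by $P$. The *zones* of $F\in\mathcal F$ are $F$ itself and the rings $R_i(F)=F_i\setminus F_{i+1}$ with $k\le i<K$ and $q_i>0$.

Any two zones are equal or disjoint, even if they come from different leaves. Indeed, let $q_i>0$ with $i<K$, and let $F,F'\in\mathcal F$. Either $F_i$ and $F_i'$ are disjoint, or they coincide. If they coincide, $P$ forces $F_{i+1}=F'_{i+1}$. In that case $R_i(F)=R_i(F')$, and all deeper zones of $F'$ lie inside $F_{i+1}$.

For a ring $R=R_i(F)$, let $\xi_R$ have the law of $v_\tau|_R$ given that $F_{i+1}$ is active. Take the $\xi_R$ independent over distinct rings. By Locality, given that $F$ is active, the restrictions of $v_\tau$ to the rings of $F$ depend on disjoint sets of unconditioned digits. Also $v_\tau=1$ on $F$. So if $A\subset B$ and $(A,F)$ has pattern $P$, then

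$$\mathbb E[v_\tau^A\mid F\text{ active}]=\prod_R\mathbb E\,\xi_R^{A\cap R}, \tag{13}$$

where the product is over the ring zones of $F$.

**Random phases.** Let $\omega$ and the $\omega_R$, one for each ring zone, be uniform on the complex unit circle. Take them independent of each other and of the $\xi_R$. Given these variables, choose $\omega_F$ independently for each $F\in\mathcal F$, uniformly among the solutions of

$$\omega_F^{q_K}=\omega\prod_{k\le i<K,\ q_i>0}\omega_{R_i(F)}^{-q_i}.$$

Define $z:B\to\mathbb C$ to be $\omega_F$ on each $F\in\mathcal F$, $\omega_R\xi_R$ on each ring zone $R$, and zero elsewhere. Then $|z|\le1$. We claim that

$$\mathbb E[\omega^{-1}z^A]=\chi(A)\quad\text{for every finite }A\subset B. \tag{14}$$

For the left side to be nonzero, $A$ must lie in the union of the zones. Three further conditions follow in turn.

1. Averaging over the choices of $\omega_F$ forces each $|A\cap F|$, $F\in\mathcal F$, to be a multiple of $q_K$.
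2. Averaging over $\omega$ forces these counts to sum to $q_K$. So exactly one $F\in\mathcal F$ meets $A$, and it contains $q_K$ points.
3. Averaging over the $\omega_R$ forces $q_i$ points in each ring zone $R_i(F)$ of this leaf, and none in any other ring zone.

Thus $(A,F)$ has pattern $P$. Conversely, suppose $(A,F)$ has pattern $P$ for some leaf $F\subset B$. Then $F\in\mathcal F$ and $A$ lies in the zones of $F$, so no other leaf has this property. The phases cancel, and (13) gives (14).

**Real fillings.** Let $\omega'$ be one more independent uniform phase. Define $\psi_{B,P}$ by

$$\int f\,d\psi_{B,P}=\Big(\frac2\delta\Big)^j\,\mathbb E\Big[\operatorname{Re}\big(\omega^{-1}\omega'^{-j}\big)\int f\big(s\delta\operatorname{Re}(\omega'z)\big)\,\alpha_j(ds)\Big].$$

The positive part of $B_0$ under any $\tau$ is a union of cells, so each $\xi_R$ is constant on atoms. Hence $s\delta\operatorname{Re}(\omega'z)$ is a filling. The norm of $\psi_{B,P}$ is at most $3^M(2/\delta)^j$.

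Take $f(\theta)=\theta^A$ with $|A|\le M$. The integral over $s$ vanishes unless $|A|=j$. In particular, the total mass is zero. If $|A|=j$, expanding $\operatorname{Re}(\omega'z)=(\omega'z+\overline{\omega'z})/2$ gives

$$\mathbb E_{\omega'}\Big[\omega'^{-j}\prod_{x\in A}\operatorname{Re}\big(\omega'z(x)\big)\Big]=2^{-j}z^A.$$

Therefore $\int\theta^A\,d\psi_{B,P}=\operatorname{Re}\mathbb E[\omega^{-1}z^A]=\chi(A)$. □

### Proof of Corollary 1

When $\lambda=\zeta\log n$, equation (5) gives $S=\sigma(\zeta)\log n$, and Theorem 1 gives the rate. By (4), $\sigma=\sigma(\zeta)$ solves

$$2\sigma+\frac1a\sum_{i\ge1}(\sigma-i\zeta)_+=1-a. \tag{15}$$

The left side is strictly increasing in $\sigma$. Evaluating it at $J\zeta$ shows that $\sigma\ge J\zeta$ exactly when $\zeta\le\zeta_J$, with equality only at $\zeta_J$. So the $J$th term attains the minimum on $[\zeta_{J+1},\zeta_J]$, and the term $J=0$ does so for $\zeta\ge\zeta_1$. The slopes $J(J+1)/(2J+4a)$ are distinct, which proves part 1.

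Part 2 follows from (15) and $\zeta_1=(1-a)/2$. For part 3, the sum in (15) equals $\sigma^2/(2\zeta)+O(\sigma)$, and $\sigma\le\sqrt{2\zeta}$ by (6). Finally, if $\delta$ is fixed, (6) gives $S=o(\log n)$. □
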